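# The Minimax Performance Error of Quasi-optimal Reinforcement Learning with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dose finding and many other sequential decision problems have continuous actions and must be solved from logged trajectories. The quasi-optimal learning framework of Li, Zhou and Zhu (2023) comes with an error bound for the estimated optimal value function, but the bound is divided by a kernel eigenvalue that vanishes when actions are continuous. We replace the kernel loss by a *truncated residual loss* and determine the best possible bound.

Suppose that we observe $n$ stationary, mixing trajectories of length $T$, with behavior density bounded below. Suppose also that $Q^*$ lies in a class of complexity $D\le (nT)^{1-c}$ whose members are $\alpha$-Hölder in the $d$-dimensional action. Then the minimax squared error is, up to constant factors,
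$$
\ell^{\max\{\alpha,1\}}\exp\Big(-\sqrt{8\alpha\log(1/\gamma)\,\ell/d}\Big),\qquad \ell=\log(enT/D),
$$
where $\gamma$ is the discount factor. We assume no concentrability, no Bellman completeness and no smoothness in the state. Under the density cap of the original framework, the same estimator needs no smoothness and attains a polynomial rate in $nT$.

## 1 Introduction

Choosing a drug dose repeatedly over time is a reinforcement learning (RL) problem with continuous actions. In medicine it usually has to be solved offline, from $n$ logged trajectories of length $T$. Li, Zhou and Zhu (2023), hereafter LZZ, proposed *quasi-optimal learning* for this setting. They smooth the Bellman operator by a quadratic proximal term of weight $\mu$ and fit the resulting equation with a kernel loss.

Their data assumptions are few. Trajectories are stationary and mixing, and the behavior density is at least some $p_{\min}>0$. Nothing is assumed about the states that other policies would visit. For fixed function classes and up to logarithms, their main result (Theorem 6.3) reads
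$$
\|\widehat V-V^*\|_{L^2}^2\lesssim \frac{n^{-1/2}+T^{-1/2}}{\kappa_{\min}}+\mu^2+\text{optimization error}+\text{approximation error}. \tag{1}
$$

Two issues remain. First, the proof uses $\kappa_{\min}$ as the bottom of the spectrum of the kernel's integral operator on $L^2$. For a bounded kernel this operator is compact, and $L^2$ is infinite-dimensional when actions have a density. Hence $\kappa_{\min}=0$. Even with a positive constant in its place, (1) would need both $n$ and $T$ to grow.

Second, the bias $\mu^2$ is derived with all policies restricted to densities at most $\mathbf C$ (their Assumption 4.1). The target in (1) is therefore the best value in that restricted class. The unrestricted optimum is not covered.

We address both issues with one estimator. Write $N=nT$ and $W=\mathbf C/p_{\min}$. Our contributions are as follows.

- **The exact rate for the unrestricted optimum.** For every order of Hölder smoothness in the action, we prove upper and lower bounds that agree up to constant factors. The rate is faster than every power of $1/\log N$ and slower than every power of $1/N$.
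- **A sharp replacement for (1).** Under the density cap, the first term of (1) becomes $N^{-\min\{1,\,2\log(1/\gamma)/\log W\}}$ up to logarithms, with no eigenvalue. The cases $n=1$ and $T=1$ are included. If $\gamma^8W<1$, this is polynomially smaller than $n^{-1/2}+T^{-1/2}$. If $\gamma^8W>1$, no estimator attains the latter rate in general.
- **An estimator that needs only realizability.** It tests Bellman residuals against soft-thresholded differences of candidate Q-functions. It does not use the behavior policy or the smoothness parameters, and it tolerates approximation and optimization errors.

## 2 Related Works

The kernel loss of LZZ builds on Feng et al. (2019) and Zhou et al. (2024). Other guarantees for continuous actions mostly concern fitted Q-iteration (Antos et al., 2007). The closest recent work is Haußmann et al. (2026). They obtain minimax polynomial rates for the policy loss by smoothing over action windows. Their rates assume Bellman completeness, a density floor for the data in both state and action, and either bounded transition densities or regularity in the state. We also use action windows, but without these assumptions, and the rate is then no longer polynomial. Kallus and Uehara (2020) observed a related effect in finite horizons, where the rate of kernel-smoothed importance sampling deteriorates with the horizon.

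Our work also belongs to the study of offline RL under realizability alone, which is hard in general (Foster et al., 2022). Xie and Jiang (2021) introduced pairwise comparison of candidates, under a strong coverage condition on the transitions. Van der Laan and Kallus (2025) treat soft control with finite actions, using estimated occupancy ratios and a condition relating the $L^2$ and supremum norms. For policy evaluation, van der Laan et al. (2026) use differences of candidates as test functions under a coercivity condition. Their test functions are ours at threshold zero. Using all thresholds removes the need for coercivity.

Several ingredients are borrowed. Testing an equation against truncations and iterating over levels is the method of De Giorgi and Stampacchia for elliptic equations (Stampacchia, 1965). The normalized residual constraint follows Zanette and Wainwright (2022), and the use of stationarity follows Tsitsiklis and Van Roy (1997). Hu and Wager (2023) and Mehrabi and Wager (2024) found exponents governed by one-step overlap when evaluating a fixed policy in average reward. Our lower bound under a density cap uses a chain of the kind familiar from that work. To our knowledge, the rate for the unrestricted optimum has not appeared before.

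## 3 Preliminaries

**Notations.** Let $x_+=\max\{x,0\}$ and $\lambda=\log(1/\gamma)$. For $\alpha>0$ put $\alpha_-=\min\{\alpha,1\}$ and $\alpha_+=\max\{\alpha,1\}$, so that $\alpha_-\alpha_+=\alpha$. With $k=\lceil\alpha\rceil-1$, the class $\mathcal H(\alpha,L)$ consists of the $C^k$ functions on $[0,1]^d$ whose partial derivatives of order $k$ are $(\alpha-k)$-Hölder with constant $L$ in the maximum norm.

Constants in $\lesssim$ and $\asymp$ may depend on $\gamma$, $d$ and the fixed parameters $\alpha,L,p_{\min},\beta_0,\delta_1$ of Section 6. In results involving $W$ they may also depend on $\mathbf C$. They never depend on $n,T,D,\delta,\mu$ or the state space.

**Background.** Consider a Markov decision process (MDP) with a standard Borel state space $\mathcal S$, action space $\mathcal A=[0,1]^d$ and discount factor $\gamma\in(0,1)$. Rewards $R^t=R(S^{t+1},S^t,A^t)$ are bounded, and we rescale them so that $|R|\le1-\gamma$.

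The data are $n$ independent stationary trajectories, each with $T$ transitions, generated by a behavior density $\pi_b$. Let $P$ be the law of one transition $(S,A,R,S')$ and $\mathbb P_N$ the empirical law of all $N$ transitions. Their $L^2$ norms are $\|\cdot\|$ and $\|\cdot\|_N$. By stationarity, $S$ and $S'$ have the same law. We make the usual assumptions that the indexed function classes are pointwise measurable and that estimators are measurable.

## 4 Methodology

There are two difficulties. The maximum over actions can depend on a set of very small behavior probability, so the Bellman operator need not contract in $L^2$. Moreover, the conditional mean of a residual need not lie in any class that we can estimate. We avoid both by tracking how much of the error exceeds each level.

### 4.1 Quasi-optimal Bellman Operator

Fix $\mu\ge0$ and $\mathbf C\in(1,\infty]$. Let $\Pi_{\mathbf C}$ be the set of bounded probability densities $\pi\le\mathbf C$ on $\mathcal A$. Following LZZ, define for bounded measurable $f$
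$$
V_f(s)=\sup_{\pi\in\Pi_{\mathbf C}}\int_{\mathcal A}\big\{f(s,a)\pi(a)+\mu\,\pi(a)(1-\pi(a))\big\}\,da .
$$
Since $\int\pi^2\ge1$, with equality for the uniform density, $V_f=0$ when $f=0$. Also,
$$
|V_f(s)-V_g(s)|\le\sup_{\pi\in\Pi_{\mathbf C}}\int|f-g|(s,a)\,\pi(a)\,da\le\sup_a|f-g|(s,a). \tag{2}
$$
Hence the equation $Q=\mathbb E[R+\gamma V_Q(S')\mid S=s,A=a]$ has a unique bounded solution $Q^*_\mu$, and $|Q^*_\mu|\le1$. Put $V_\mu^*=V_{Q^*_\mu}$.

For $\mu=0$ we denote this value function by $V^*_{\mathbf C}$. It is the optimum under the density cap. For $\mu=0$ and $\mathbf C=\infty$ we write $(Q^*,V^*)$. When $Q^*$ is continuous in the action, $V^*(s)=\max_aQ^*(s,a)$, so $V^*$ is the usual unrestricted optimum.

### 4.2 Truncated Residual Loss

Let $\mathcal F$ be a class of functions $\mathcal S\times\mathcal A\to[-1,1]$. For $f,g\in\mathcal F$ and $x\in[0,2]$, define the residual and the test function
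$$
\Lambda_f=f(S,A)-R-\gamma V_f(S'),\qquad u_{f,g,x}=\operatorname{sign}(f-g)\,(|f-g|-x)_+ .
$$
The test function is evaluated at $(S,A)$. Given a tolerance $\zeta>0$, let $\widehat{\mathcal L}(f)$ be the smallest $b\ge0$ such that
$$
\mathbb P_N\big[u\Lambda_f-b|u|\big]\le\sqrt\zeta\,\|u\|_N+\zeta\quad\text{for all }u=u_{f,g,x},\ g\in\mathcal F,\ x\in[0,2]. \tag{3}
$$
Since $|\Lambda_f|\le2$, we have $\widehat{\mathcal L}(f)\le2$. The constraint is linear in the residual, so no double sampling is needed.

> **Algorithm 1: Quasi-optimal learning with truncated residuals**
> 1. **Input** the data, the class $\mathcal F$, and the parameters $\mu,\mathbf C,\zeta,\epsilon_{\rm opt}$.
> 2. **Find** $\hat f\in\mathcal F$ with $\widehat{\mathcal L}(\hat f)\le\inf_{\mathcal F}\widehat{\mathcal L}+\epsilon_{\rm opt}$.
> 3. **Return** $\widehat V=V_{\hat f}$.

## 5 Practical Implementation

For fixed $f,g,b$, the sample values of $|f-g|$ divide $[0,2]$ into at most $N+1$ intervals. On each interval, the left side of (3) minus the right side is concave in $x$. For a finite class, the loss can therefore be computed by enumerating pairs, maximizing in one dimension and bisecting in $b$. For general classes the problem is nonconvex, and our guarantees are statistical only.

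## 6 Theory

We first give a recursion for the error above a level (Theorem 6.1). From it we derive the performance error for the unrestricted optimum (Theorem 6.2) and for the capped optimum (Theorem 6.3). We then give lower bounds (Theorem 6.4). All proofs are in the Appendix.

**Assumption 6.1.** The sequence $(S^t,A^t)$ is strictly stationary and $\beta$-mixing with $\beta(m)\le\beta_0e^{-\delta_1m}$, where $\beta_0\ge1$ and $\delta_1>0$. Moreover, $\pi_b(a|s)\ge p_{\min}\in(0,1]$.

**Assumption 6.2.** The classes $\mathcal F$ and $\{V_f:f\in\mathcal F\}$ have pseudo-dimension at most $D$, a positive integer.

**Assumption 6.3.** For all $s$ and $f\in\mathcal F$, the functions $f(s,\cdot)$ and $Q^*(s,\cdot)$ belong to $\mathcal H(\alpha,L)$.

The first is the data assumption of LZZ, and the second corresponds to their complexity condition. The third is used only for the unrestricted optimum. Some regularity is needed there, since an arbitrarily narrow reward spike is invisible in the data.

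For $\delta\in(0,1)$ and a sufficiently large universal constant $c_0$, set
$$
\tau=\min\Big\{T,\ 1+\Big\lceil\frac{\log(2\beta_0N/\delta)}{\delta_1}\Big\rceil\Big\},\qquad
\zeta_N=\frac{c_0\tau\{D\log(eN)+\log(1/\delta)\}}{N}.
$$
Algorithm 1 is run with any $\zeta\in[\zeta_N,1]$. For $\delta=1/N$, we have $\zeta_N\lesssim D\log^2(eN)/N$.

**Theorem 6.1 (Level recursion).** *Under Assumptions 6.1–6.2, the following holds with probability at least $1-\delta$. For every $\bar f\in\mathcal F$ and $x\ge0$, with $\xi=(4\|\bar f-Q_\mu^*\|_\infty+\epsilon_{\rm opt})/(1-\gamma)$,*
$$
\big\|(|\hat f-\bar f|-\xi-x)_+\big\|\le\gamma\,\big\|(|V_{\hat f}-V_{\bar f}|-\xi-x/\gamma)_+\big\|+3\sqrt\zeta .
$$

The error above one level is controlled by the error above a higher level. Errors are bounded, so the recursion stops after finitely many steps even without a contraction.

Put $\epsilon_{\rm app}=\inf_{f\in\mathcal F}\|f-Q^*_\mu\|_\infty$. For $t\in(0,1]$, define
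$$
\rho_\alpha(t)=\log^{\alpha_+}(e/t)\,\exp\Big(-\sqrt{\tfrac{8\alpha\lambda}{d}\log(e/t)}\Big),\qquad
r_{\gamma,W}(t)=\begin{cases}t,&\gamma^2W<1,\\ t\log^2(e/t),&\gamma^2W=1,\\ t^{2\log(1/\gamma)/\log W},&\gamma^2W>1.\end{cases}
$$

**Theorem 6.2 (Performance error).** *Under Assumptions 6.1–6.3, for any $\mu\ge0$ and $\mathbf C\in(1,\infty]$, with probability at least $1-\delta$,*
$$
\|\widehat V-V^*\|^2\lesssim\underbrace{\rho_\alpha(\zeta)}_{\text{generalization error}}+\underbrace{\mu^{\frac{2\alpha_-}{\alpha_-+d}}+\mathbf C^{-\frac{2\alpha_-}{d}}}_{\text{proximal bias}}+\epsilon_{\rm opt}^2+\epsilon_{\rm app}^2 .
$$
*Suppose also that every $f(s,\cdot)$ is a polynomial of degree at most $J\ge1$ in each coordinate. Then $\rho_\alpha(\zeta)$ can be replaced by $r_{\tilde\gamma,\tilde W}(\zeta)$, with constants depending on $J$, where*
$$
\tilde\gamma=\frac{2\gamma}{1+\gamma},\qquad \tilde W=\frac4{p_{\min}}\Big(\frac{8dJ^2}{1-\gamma}\Big)^d .
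$$

The second statement covers Q-functions that are quadratic in the action, as in the implementation of LZZ. For them the generalization error is polynomial, uniformly in $\mu$ and $\mathbf C$.

**Theorem 6.3 (Performance error under a density cap).** *Let $\mathbf C<\infty$ and $W=\mathbf C/p_{\min}$. Under Assumptions 6.1–6.2, with probability at least $1-\delta$,*
$$
\|\widehat V-V^*_{\mathbf C}\|^2\lesssim\underbrace{r_{\gamma,W}(\zeta)}_{\text{generalization error}}+\underbrace{\frac{\mu^2(\mathbf C-1)^2}{(1-\gamma)^2}}_{\text{proximal bias}}+\epsilon_{\rm opt}^2+\epsilon_{\rm app}^2 .
$$
*The same bound without the proximal bias holds for $\|\widehat V-V^*_\mu\|^2$.*

This is the direct counterpart of (1). Since $n^{-1/2}+T^{-1/2}\ge N^{-1/4}$, its exponent is strictly better whenever $\gamma^8W<1$, even if $\kappa_{\min}$ is treated as a positive constant.

For the lower bounds, take $\mu=0$. An *instance* is an MDP, a behavior policy and a class $\mathcal F$ containing the relevant optimal Q-function. Estimators may know $\mathcal F$ and $\pi_b$.

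- Let $\mathfrak R_\alpha$ be the minimax value of $\mathbb E\|\widehat V-V^*\|^2$ over instances satisfying Assumptions 6.1–6.3, with $\mathbf C=\infty$.
- Let $\mathfrak R_{\mathbf C}$ be the minimax value of $\mathbb E\|\widehat V-V^*_{\mathbf C}\|^2$ over instances satisfying Assumptions 6.1–6.2, with $\mathbf C<\infty$.

**Theorem 6.4 (Minimax rates).** *Let $\beta_0\ge e^{2\delta_1}$, $n,T\ge1$ and $D\le N$.*

*(a) We have $\mathfrak R_\alpha\gtrsim\rho_\alpha(D/N)$. If $D\le N^{1-c}$ for a fixed $c>0$, then, with constants also depending on $c$,*
$$
\mathfrak R_\alpha\asymp\rho_\alpha(D/N).
$$
*If $D$ exceeds a sufficiently large multiple of $\sqrt{\log(eN)}$, the lower bound persists when $\mathcal F$ must be closed under the Bellman operator.*

*(b) If $\delta_1\le\log W$, then $\mathfrak R_{\mathbf C}\gtrsim r_{\gamma,W}(D/N)$.*

For fixed $D$, part (a) says that the number of transitions needed for $L^2$ error $\varepsilon$ is
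$$
N=\exp\Big\{(1+o(1))\frac{d}{2\alpha\log(1/\gamma)}\log^2\frac1\varepsilon\Big\}.
$$
Informally, a reward $h$ steps ahead matters when $\gamma^h\approx\varepsilon$. Smoothness allows it to be hidden behind action windows of volumes $\gamma^{kd/\alpha}$, $k=1,\dots,h$, and the behavior policy must pass through all of them. Longer trajectories, a known behavior policy and Bellman completeness do not improve the rate in $N$.

Part (b) shows that Theorem 6.3 is optimal up to logarithms when $\delta_1\le\log W$. If also $\gamma^8W>1$ and $n=T$, the lower bound exceeds $n^{-1/2}+T^{-1/2}$ by a power of $N$. Taking $\mu$ negligibly small, we see that (1) cannot be repaired by replacing $1/\kappa_{\min}$ with a constant depending only on the parameters in the assumptions.

## 7 Conclusions

We have determined, up to constants, how accurately the optimal value function can be estimated from stationary data with continuous actions, given realizability and smoothness in the action. The same estimator removes the kernel eigenvalue from the capped bound of LZZ. We have not settled efficient computation for general classes, the minimax regret of a learned policy, or the capped rate when $\delta_1>\log W$.

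# Appendix

## A Technical Proofs

### A.1 Proof of Theorem 6.1

Let $\mathcal G$ consist of the functions $u^2$ and $u\Lambda_f-b|u|$, where $u=u_{f,g,x}$, $f,g\in\mathcal F$ and $x,b\in[0,2]$.

**Lemma S.1.** *With probability at least $1-\delta$,*
$$
|(\mathbb P_N-P)\phi|\le\tfrac14\sqrt\zeta\,\|\phi\|+\tfrac1{16}\zeta\qquad\text{for all }\phi\in\mathcal G .
$$

**Proof.** In this proof $C$ denotes universal constants. We use three published results. In the last two, $Z=\sup_\phi|(\mathbb P_{N'}-P)\phi|$ is computed from $N'$ i.i.d. observations, over a class with $|\phi|\le U$ and $\|\phi\|\le\sigma\le U$.

1. A $[0,1]$-valued class of pseudo-dimension $D$ has $L^1$ covering numbers at most $e(D+1)(2e/\varepsilon)^D$ under every probability measure (Haussler, 1995).
2. Suppose the uniform $L^2$ covering numbers at radius $\varepsilon U$ are at most $(A/\varepsilon)^v$ for $0<\varepsilon\le1$, with $A\ge e$ and $v\ge1$. Then $\mathbb EZ\le C(\sigma\sqrt{a_0}+Ua_0)$, where $a_0=v\log(AU/\sigma)/N'$ (Chernozhukov et al., 2014, Corollary 5.1).
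3. With probability at least $1-e^{-t}$, $Z\le C(\mathbb EZ+\sigma\sqrt{t/N'}+Ut/N')$ (Bousquet, 2002).

Members of $\mathcal G$ are bounded by $8$. They are Lipschitz functions of $(f(S,A),g(S,A),V_f(S'),x,b)$ with a universal constant. By result 1 and boundedness, $\mathcal G$ has uniform $L^2$ covering numbers at most $(C/\varepsilon)^{CD}$.

Apply results 2 and 3 to $\{\phi\in\mathcal G:\|\phi\|\le\sigma\}$ for each $\sigma=8\cdot2^{-j}\ge N'^{-1/2}$, $j\ge0$, and take a union bound. For i.i.d. data, with probability at least $1-\delta'$, all $\phi\in\mathcal G$ then satisfy
$$
|(\mathbb P_{N'}-P)\phi|\le C(\|\phi\|\sqrt{a_1}+a_1),\qquad a_1=\frac{D\log(eN')+\log(1/\delta')}{N'} . \tag{4}
$$

We handle dependence by blocking, as in Yu (1994). Divide the transitions into $\tau$ groups by their time index modulo $\tau$. Each group has size $N'\ge N/(2\tau)$. If $\tau=T$, every group is i.i.d.

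Otherwise, note that transition $t$ is a function of the state–action pairs at times $t$ and $t+1$. By the definition of $\beta$-mixing and induction, a group is within total variation distance $N'\beta(\tau-1)$ of an i.i.d. sample. These distances sum to $N\beta(\tau-1)\le\delta/2$.

Apply (4) to each group with $\delta'=\delta/(2\tau)$, and average with weights $N'/N$. Since $\tau\le N$, the claim follows for $c_0$ large enough. ∎

**Proof of Theorem 6.1.** Work on the event of Lemma S.1. Applying it to $u^2$, with $\|u^2\|\le2\|u\|$, and completing squares gives
$$
\|u\|_N\le\|u\|+\tfrac14\sqrt\zeta,\qquad\|u\|\le\|u\|_N+\tfrac34\sqrt\zeta . \tag{5}
$$
Since $\big|u\Lambda_f-b|u|\big|\le4|u|$, we also have
$$
\big|(\mathbb P_N-P)[u\Lambda_f-b|u|]\big|\le\sqrt\zeta\,\|u\|+\zeta/16 . \tag{6}
$$

Let $\epsilon=\|\bar f-Q^*_\mu\|_\infty$. The Bellman equation and (2) give $|\mathbb E[\Lambda_{\bar f}\mid S,A]|\le2\epsilon$. Thus, for every test function $u$,
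$$
|P[u\Lambda_{\bar f}]|\le2\epsilon P|u| . \tag{7}
$$
If $\epsilon\le1$, then (5)–(7) show that $(\bar f,2\epsilon)$ satisfies (3). So $\widehat{\mathcal L}(\bar f)\le2\epsilon$, and this is trivial if $\epsilon>1$. Consequently $\hat b:=\widehat{\mathcal L}(\hat f)\le2\epsilon+\epsilon_{\rm opt}$.

Write $\Delta=\hat f-\bar f$ and $\Delta_V=V_{\hat f}-V_{\bar f}$. We may assume $\xi+x\le2$, since otherwise the left side of the claim is zero. Take $u=u_{\hat f,\bar f,\xi+x}$. By (3), (5) and (6),
$$
P\big[u\Lambda_{\hat f}-\hat b|u|\big]\le2\sqrt\zeta\,\|u\|+2\zeta .
$$
Combining this with (7) and $\hat b+2\epsilon\le(1-\gamma)\xi$ yields
$$
P\Big[u\{\Delta(S,A)-\gamma\Delta_V(S')\}-(1-\gamma)\xi|u|\Big]\le2\sqrt\zeta\,\|u\|+2\zeta .
$$
By construction, $u\Delta=u^2+(\xi+x)|u|$. The integrand is therefore at least
$$
u^2-\gamma|u|\,\big(|\Delta_V(S')|-\xi-x/\gamma\big)_+ .
$$
The Cauchy–Schwarz inequality and stationarity now give
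$$
\|u\|^2\le\|u\|\Big\{\gamma\big\|(|\Delta_V|-\xi-x/\gamma)_+\big\|+2\sqrt\zeta\Big\}+2\zeta .
$$
If $\|u\|\ge2\sqrt\zeta$, divide by $\|u\|$. Otherwise the claim is immediate. ∎

### A.2 Proofs on Transferring Errors from Actions to States

For $f,g\in\mathcal F$, define the nonincreasing functions
$$
M(x)=\|(|f-g|-x)_+\|,\qquad M_V(y)=\|(|V_f-V_g|-y)_+\| .
$$

**Lemma S.2.** *Let $y>0$ and $\theta\in(0,1/2]$.*

*(a) If $\mathbf C<\infty$, then $M_V(y)^2\le WM(y)^2$.*

*(b) Under Assumption 6.3, there is a constant $C_2\ge1$ such that*
$$
M_V(y)^2\le C_2\,\theta^{-d/\alpha_-}\min\{y,1\}^{-d/\alpha}\,M((1-\theta)y)^2 .
$$

*(c) For polynomials of degree at most $J$ in each coordinate,*
$$
M_V(y)^2\le4p_{\min}^{-1}(2dJ^2/\theta)^d\,M((1-\theta)y)^2 .
$$

**Proof.** Fix $s$ and write $q=(f-g)(s,\cdot)$.

(a) For $\pi\in\Pi_{\mathbf C}$, Jensen's inequality and $\pi\le W\pi_b$ give
$$
\Big(\int|q|\pi-y\Big)_+^2\le W\int(|q|-y)_+^2\,\pi_b .
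$$
Take the supremum over $\pi$, use (2), and integrate over $s$.

(b) Put $m=\|q\|_\infty\le2$, and assume $m>0$. We first show that, for a constant $C_1\ge1$,
$$
|q(a)-q(a')|\le C_1\,m^{1-1/\alpha_+}\,|a-a'|_\infty^{\alpha_-}. \tag{8}
$$
For $\alpha\le1$ this follows from $q\in\mathcal H(\alpha,2L)$.

For $\alpha>1$, take an axis-parallel segment in $\mathcal A$ through $a$, of length $l=(m/2)^{1/\alpha}$. On it, the Taylor polynomial of $q$ at $a$ of degree $k=\lceil\alpha\rceil-1$ is bounded by $m+2Ll^\alpha=(1+L)m$. Markov's polynomial inequality states that a polynomial $p$ of degree at most $k$ on an interval of length $l$ satisfies $\|p'\|_\infty\le2k^2\|p\|_\infty/l$. Hence each first partial derivative of $q$ at $a$ is at most $2k^2(1+L)m/l$ in absolute value. This proves (8).

Suppose that $m>y$. Choose a cube in $\mathcal A$ containing a maximizer of $|q|$, with side
$$
t=(\theta/C_1)^{1/\alpha_-}\min\{y,1\}^{1/\alpha}\le1 .
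$$
By (8), $|q|\ge(1-\theta)m$ on this cube. Using (2),
$$
\int\big(|q|-(1-\theta)y\big)_+^2\pi_b\ \ge\ p_{\min}t^d(1-\theta)^2(m-y)^2\ \ge\ \tfrac14p_{\min}t^d\,\big(|V_f-V_g|(s)-y\big)_+^2 .
$$
If $m\le y$, the last expression is zero, so the outer inequality still holds. Integrate over $s$.

(c) Markov's inequality gives $|q(a)-q(a')|\le2dJ^2m|a-a'|_\infty$. Repeat the argument with $t=\theta/(2dJ^2)$. ∎

The following function appears in both the upper and the lower bound:
$$
G(h)=\frac{d\lambda}{2\alpha}h^2+\frac d{\alpha_-}h\log h .
$$

**Lemma S.3.** *For each constant $K\ge0$ there is $t_0>0$ with the following property. For $t\le t_0$, there are positive integers $h_1,h_2$ such that*
$$
G(h_1)+Kh_1\le\log(1/t)\le G(h_2)-Kh_2,\qquad\gamma^{2h_1}\asymp\gamma^{2h_2}\asymp\rho_\alpha(t).
$$

**Proof.** Let $\ell=\log(e/t)$ and $B=\sqrt{2\alpha\lambda\ell/d}$. Consider $h$ with
$$
\lambda h=B-\alpha_+\log(B/\lambda)+c,
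$$
where $c$ ranges over a bounded set. As $t\to0$, we have $\lambda h+\alpha_+\log h=B+c+o(1)$ and $h\sim B/\lambda$, uniformly in $c$. Therefore
$$
G(h)=\frac d{2\alpha\lambda}\Big\{(\lambda h+\alpha_+\log h)^2-\alpha_+^2\log^2h\Big\}=\ell+\frac d\alpha\,h\,(c+o(1)).
$$
Let $c_*=(K+2)\alpha/d$. Choose $c\in[-c_*-\lambda,-c_*]$ for $h_1$ and $c\in[c_*,c_*+\lambda]$ for $h_2$, so that both are integers. The inequalities then hold for small $t$. Finally,
$$
\gamma^{2h}=e^{-2c}(B/\lambda)^{2\alpha_+}e^{-2B}\asymp\rho_\alpha(t).\qquad∎
$$

### A.3 Proofs of Theorems 6.2 and 6.3

Work on the event of Theorem 6.1. Fix $\bar f\in\mathcal F$, and define $M$ and $M_V$ for the pair $(\hat f,\bar f)$. Given $\theta\in[0,1/2]$ and $z_0>0$, put
$$
z_k=z_0\Big(\frac{1-\theta}\gamma\Big)^k,\qquad y_k=\xi+z_k,\qquad x_k=\xi+(1-\theta)z_k .
$$
Theorem 6.1 states that $M(x_k)\le\gamma M_V(y_{k+1})+3\sqrt\zeta$.

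Suppose that $z_h\ge2$ and that $M_V(y_k)^2\le w_kM(x_k)^2$ for $0\le k<h$. Then $M_V(y_h)=0$, and iteration gives
$$
\|\widehat V-V_{\bar f}\|\le y_0+M_V(y_0)\le\xi+z_0+3\sqrt\zeta\sum_{k=0}^{h-1}\gamma^k(w_0\cdots w_k)^{1/2}. \tag{9}
$$
If $z_k\ge\xi$, then $x_k\le(1-\theta/2)y_k$. In that case Lemma S.2(b) or (c), applied with $\theta/2$, supplies $w_k$.

In each application we add $\|V_{\bar f}-V^*_\mu\|_\infty\le\|\bar f-Q^*_\mu\|_\infty$ and let the latter quantity decrease to $\epsilon_{\rm app}$. This is allowed because the event does not depend on $\bar f$.

**Proof of Theorem 6.3.** Take $\theta=0$, $z_0=2\gamma^h$ and, by Lemma S.2(a), $w_k=W$. Then (9) becomes
$$
\|\widehat V-V_{\bar f}\|\le\xi+2\gamma^h+3\sqrt{W\zeta}\sum_{k<h}(\gamma\sqrt W)^k . \tag{10}
$$
If $\gamma^2W<1$, let $h\to\infty$. Otherwise take $h=\lceil\log(1/\zeta)/\log W\rceil$, so that $\gamma^h\le\zeta^{\lambda/\log W}$ and $\zeta W^h\le W$. The sum equals $h$ if $\gamma^2W=1$, and it is $O((\gamma\sqrt W)^h)$ if $\gamma^2W>1$.

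In all cases the last two terms of (10) are $O(r_{\gamma,W}(\zeta)^{1/2})$. This proves the bound for $V^*_\mu$.

Finally, $1\le\int\pi^2\le\mathbf C$ on $\Pi_{\mathbf C}$. The proximal term therefore changes each $V_f$ by at most $\mu(\mathbf C-1)$. By contraction, $\|V^*_\mu-V^*_{\mathbf C}\|_\infty\le\mu(\mathbf C-1)/(1-\gamma)$. ∎

**Proof of Theorem 6.2.** *Generalization error.* For an integer $h\ge1$, take $\theta=1/(2h)$ and $z_0=2\xi+4\gamma^h$. For $k\le h$ we have $(1-\theta)^k\ge1/2$, and so $z_k\ge\xi+2\gamma^{h-k}$. By Lemma S.2(b), we may use
$$
w_k=C_2(4h)^{d/\alpha_-}\gamma^{-(h-k)d/\alpha}\ge1 .
$$
Their product is
$$
\prod_{k<h}w_k=(C_24^{d/\alpha_-})^h\,h^{hd/\alpha_-}\,e^{d\lambda h(h+1)/(2\alpha)}=e^{G(h)+O(h)} .
$$
The sum in (9) is at most $h$ times the square root of this product. Hence, for a constant $K$,
$$
\|\widehat V-V_{\bar f}\|\le3\xi+4\gamma^h+\gamma^h\big(\zeta e^{G(h)+Kh}\big)^{1/2}.
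$$
If $\zeta\le t_0$, take $h=h_1$ from Lemma S.3 with $t=\zeta$. The right side is then at most $3\xi+5\gamma^{h_1}$, and $\gamma^{2h_1}\asymp\rho_\alpha(\zeta)$. If $\zeta>t_0$, the theorem is trivial, since the squared error is at most $4$.

*Polynomial classes.* Take $\theta=(1-\gamma)/2$, so that $\gamma/(1-\theta)=\tilde\gamma$, and let $z_0=\xi+2\tilde\gamma^h$. Then $z_k\ge\xi$ and $z_h\ge2$, and Lemma S.2(c) allows $w_k=\tilde W$. Since $\gamma\le\tilde\gamma$, (9) gives (10) with $(2\xi,\tilde\gamma,\tilde W)$ in place of $(\xi,\gamma,W)$. Choose $h$ as in the proof of Theorem 6.3.

*Proximal bias.* We may assume $\mu\le1$, since otherwise the bound is trivial. Let $t=\max\{\mu^{1/(\alpha_-+d)},\mathbf C^{-1/d}\}$. If $t=0$, there is no bias.

Otherwise, the uniform density on a cube in $\mathcal A$ of side $t$ containing a maximizer of $Q^*(s,\cdot)$ belongs to $\Pi_{\mathbf C}$. The proof of (8) applies to $Q^*(s,\cdot)$, so
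$$
0\le V^*-V_{Q^*}\le C_1t^{\alpha_-}+\mu t^{-d}\le(C_1+1)t^{\alpha_-}.
$$
By (2) and the two Bellman equations, $\|V^*_\mu-V_{Q^*}\|_\infty\le\gamma\|V^*_\mu-V^*\|_\infty$. It follows that $\|V^*_\mu-V^*\|_\infty\le(C_1+1)t^{\alpha_-}/(1-\gamma)$. ∎

### A.4 Proof of Theorem 6.4

Both lower bounds use a *restart chain*. It consists of:

- a state space $\mathcal Y$ with a starting point $y_0$;
- a behavior density $\pi_b(a)\ge p_{\min}$ that does not depend on the state;
- sets $\mathcal A_y\subseteq\mathcal A_*\subseteq\mathcal A$, where $\int_{\mathcal A_*}\pi_b\le\kappa\le e^{-\delta_1}$;
- a successor map $F$.

The chain moves from $y$ to $F(y,a)$ if $a\in\mathcal A_y$, and restarts at $y_0$ otherwise. It has a unique stationary law $\nu_0$, and $\nu_0(\{y_0\})\ge1-\kappa$.

Given a function $q(y,a)$, put $v=V_q$ (with $\mu=0$) and
$$
\psi(y,a)=q(y,a)-\gamma\,\mathbf 1\{a\in\mathcal A_y\}\,v(F(y,a)).
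$$
Norms of $v$ and $\psi$ are taken under $\nu_0\otimes\pi_b$.

**Lemma S.4.** *Suppose that $|q|\le(1-\gamma)/12$ and $\|\psi\|^2\le(1-\gamma)^2D/(6N)$. Then there are instances satisfying Assumptions 6.1–6.2, with common $\mathcal F$ and $\pi_b$, on which every estimator has worst-case risk at least $\|v\|^2/32$. Each section $f(s,\cdot)$, $f\in\mathcal F$, is either zero or of the form $q(y,\cdot)$.*

**Proof.** *Construction.* The instances are indexed by $\omega\in\{\pm1\}^D$. The states are
$$
s=(y,j,\sigma,\iota)\in\mathcal Y\times\{1,\dots,D\}\times\{\pm1\}^2 .
$$
The coordinate $y$ follows the restart chain. The pair $(j,\sigma)$ is redrawn uniformly at each restart and is otherwise unchanged. The reward is $(1-\gamma)\iota'$. Given $(s,a)$, the next sign $\iota'$ is drawn independently of the other coordinates, so that the mean reward is
$$
r_\omega(s,a)=\mathbf 1\{\sigma=\omega_j\}\,\psi(y,a)-\tfrac\gamma2v(y_0)\,\mathbf 1\{a\notin\mathcal A_y\}.
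$$
Since $|r_\omega|\le(1-\gamma)/2$, each sign has conditional probability at least $1/4$.

Define $Q_\omega=\mathbf 1\{\sigma=\omega_j\}q$, so that $V_{Q_\omega}=\mathbf 1\{\sigma=\omega_j\}v$. After a restart, the expected next value is $v(y_0)/2$ for every $\omega$. Multiplied by $\gamma$, it cancels the second term of $r_\omega$. By the definition of $\psi$, $Q_\omega$ therefore solves the Bellman equation of instance $\omega$. Take $\mathcal F=\{Q_\omega\}$. It has at most $2^D$ members, so Assumption 6.2 holds.

*Mixing.* An action outside $\mathcal A_*$ at time $t$ forces a restart, and the process from time $t+2$ onward then does not depend on the earlier state. Couple two copies by giving them the same actions and other randomness after the initial time. This gives $\beta(m)\le\kappa^{m-2}$ for $m\ge2$. Since $\beta_0\ge e^{2\delta_1}$, Assumption 6.1 holds.

*Information.* Extend each trajectory one step into the past, which only adds information. The law of the process $(y,j,\sigma,A)$ does not depend on $\omega$. Conditionally on this process, the $n(T+1)\le2N$ observed signs $\iota$ are independent.

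The Kullback–Leibler divergence between signs with means $m,m'\in[-\frac12,\frac12]$ is at most their $\chi^2$ divergence, which is at most $\frac43(m-m')^2$. If $\omega$ and $\omega'$ differ in one coordinate, then $\|r_\omega-r_{\omega'}\|^2=\|\psi\|^2/D$. The divergence between the two data laws is thus at most
$$
\frac{8N\|\psi\|^2}{3D(1-\gamma)^2}\le\frac12 .
$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

*Risk.* We use Assouad's argument. Every stationary state law dominates $\frac12\bar\nu$, where $\bar\nu$ is the product of $\nu_0$ and the uniform law of $(j,\sigma,\iota)$. On the states with index $j$, the two possible value functions have squared $L^2(\bar\nu)$ distance $\|v\|^2/D$.

Decide $\omega_j$ by choosing the one nearer to $\widehat V$. A wrong decision implies a squared $L^2(\bar\nu)$ error of at least $\|v\|^2/(4D)$ on those states. Under a uniform prior on $\omega$, each decision is wrong with probability at least $1/4$. Summing over $j$ gives risk at least $\frac12\cdot D\cdot\frac14\cdot\frac{\|v\|^2}{4D}=\|v\|^2/32$. ∎

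Below, $t=D/N$ and $c_1>0$ is a sufficiently small constant.

**Proof of Theorem 6.4(a).** *The chain.* Let $\pi_b\equiv1$, $\kappa=e^{-\delta_1}$, $\eta=\gamma^{1/\alpha_+}$ and $\chi(a)=\sum_{i=1}^da_i^{\alpha_-}$. For an integer $h\ge1$, set
$$
\mathcal Y=\{(k,z):k\in\{0,\dots,h\},\ 0<z\le\kappa\eta^{h-k}\},\qquad y_0=(0,\kappa\eta^h).
$$
From $(k,z)$ the chain continues exactly when $k<h$ and $\chi(a)<z$. It then moves to $(k+1,(z-\chi(a))/\eta)$. Since $a_1\le\chi(a)$, we can take $\mathcal A_*=\{a:a_1<\kappa\}$.

Define
$$
q((k,z),a)=c_1\,(z-\chi(a))_+^{\alpha_+},\qquad\text{so that}\qquad v(k,z)=c_1z^{\alpha_+}.
$$
For $\alpha\le1$, the $\alpha$-Hölder constant of $q$ in $a$ is at most $c_1d$. For $\alpha>1$, its partial derivatives of order $p=\lceil\alpha\rceil-1$ are fixed multiples of $c_1(z-\sum_ia_i)_+^{\alpha-p}$. Hence $q(y,\cdot)\in\mathcal H(\alpha,L)$ for small $c_1$, uniformly in $y$ and $h$. Since $\eta^{\alpha_+}=\gamma$, we have $\psi=q\,\mathbf 1\{k=h\}$.

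*The probability of the last level.* Starting from $y_0$, actions $A_0,\dots,A_{h-1}$ reach level $h$ only if $\sum_{k<h}\eta^k\chi(A_k)<\kappa\eta^h$. Let $U_1,\dots,U_h$ be independent and uniform on $\mathcal A$. A Chernoff bound gives
$$
\begin{aligned}
\nu_0(k=h)&\le\mathbb P\Big(\sum_{k=1}^h\eta^{-k}\chi(U_k)<1\Big)
\le e^h\prod_{k=1}^h\Big(\int_0^\infty e^{-h\eta^{-k}a^{\alpha_-}}da\Big)^d\\
&=e^h\prod_{k=1}^h\Big\{\Gamma(1+1/\alpha_-)\,(\eta^k/h)^{1/\alpha_-}\Big\}^d
\le e^{Kh-G(h)}
\end{aligned}
$$
for a constant $K$. The last step uses $\eta^{1/\alpha_-}=\gamma^{1/\alpha}$.

Take $h=h_2$ from Lemma S.3, applied to $\min\{t,t_0\}$. Then $\|\psi\|^2\le c_1^2t$, while
$$
\|v\|^2\ge(1-\kappa)\,c_1^2\kappa^{2\alpha_+}\gamma^{2h}\gtrsim\rho_\alpha(t).
$$
Lemma S.4 gives the lower bound.

*Bellman completeness.* Here $h\lesssim\sqrt{\log(eN)}$, so under the stated condition we may assume $D\ge h+1$. Run Lemma S.4 with $D'=\lfloor D/(h+1)\rfloor$ in place of $D$. Since $D'\ge De^{-2h}$, the condition on $\psi$ is preserved if $K$ is increased by $2$ before choosing $h$.

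Enlarge $\mathcal F$ to all functions $\mathbf 1\{\sigma=\omega^{(k)}_j\}q$, with a separate sign vector $\omega^{(k)}$ for each level $k$. This class has at most $2^D$ members. For every member, the expected value after a restart is still $v(y_0)/2$. The Bellman operator of instance $\omega$ therefore maps $(\omega^{(0)},\dots,\omega^{(h)})$ to $(\omega^{(1)},\dots,\omega^{(h)},\omega)$. So the class is closed under it.

*The matching upper bound.* Apply Theorem 6.2 with $\mu=0$, $\mathbf C=\infty$, $\delta=\epsilon_{\rm opt}=1/N$, and $\zeta$ a sufficiently large constant multiple of $D\log^2(eN)/N$. When $D\le N^{1-c}$, we have $\zeta\le1$ for large $N$, and bounded $N$ is trivial. The expected squared error is $O(\rho_\alpha(\zeta)+1/N)$.

Now $\log(e/\zeta)=\log(e/t)-O(\log\log N)$ and $\log(e/t)\ge c\log N$. The ratio of the two logarithms therefore tends to $1$, and their square roots differ by $o(1)$. Hence $\rho_\alpha(\zeta)\asymp\rho_\alpha(t)$. Also $1/N\lesssim\rho_\alpha(t)$. ∎

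**Proof of Theorem 6.4(b).** Let $\mathcal A_*=\{a:a_1\le1/\mathbf C\}$. Let $\pi_b$ equal $p_{\min}$ on $\mathcal A_*$ and be constant elsewhere, where it is then at least $1$. We can take $\kappa=1/W\le e^{-\delta_1}$.

Let $\mathcal Y=\{0,\dots,h\}$ and $y_0=0$. The chain moves from $y<h$ to $y+1$ if $a\in\mathcal A_*$, and restarts otherwise. Thus
$$
(1-1/W)W^{-y}\le\nu_0(y)\le W^{-y}.
$$
For any $v\ge0$, the function $q(y,a)=v(y)\mathbf 1\{a\in\mathcal A_*\}$ has $V_q=v$. With $v(h+1)=0$, we have $|\psi(y,a)|\le|v(y)-\gamma v(y+1)|$.

*Case $\gamma^2W<1$.* Take $h=0$ and $v=c_1\sqrt t$. Then $\|\psi\|^2\le c_1^2t=\|v\|^2$.

*Case $\gamma^2W>1$.* Take $h=\lceil\log(1/t)/\log W\rceil$ and $v(y)=c_1\gamma^{h-y}$. Then $\|\psi\|^2\le c_1^2W^{-h}\le c_1^2t$, and $\|v\|^2\gtrsim\gamma^{2h}\gtrsim t^{2\lambda/\log W}$.

*Case $\gamma^2W=1$.* Let $h\ge0$ be the least integer with $(h+1)\gamma^{2h}\le t$. Take $v(y)=c_1(h+1-y)\gamma^{h-y}$, which is at most $c_1/(1-\gamma)$. Then $|\psi(y,a)|\le c_1\gamma^{h-y}$, so $\|\psi\|^2\le c_1^2(h+1)\gamma^{2h}\le c_1^2t$. Minimality gives $(h+1)\gamma^{2h}\ge\gamma^2t$, and $\gamma^{2h}\le t$ gives $h+1\gtrsim\log(e/t)$. Therefore
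$$
\|v\|^2\gtrsim(h+1)^3\gamma^{2h}\gtrsim t\log^2(e/t).
$$

In each case Lemma S.4 gives $\mathfrak R_{\mathbf C}\gtrsim r_{\gamma,W}(t)$. ∎
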